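# Private Read Update Write (PRUW) with Many Submodels: Contacting Logarithmically Many Storage Constrained Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many databases a user must contact in private read update write (PRUW) when each of $N$ non-colluding databases can hold only a fraction $\mu$ of the model. Existing schemes contact at least $1/\mu$ databases per session. We show that $O(\log(1/\mu))$ suffice for reading and writing together, with zero error, perfect privacy against each database, and a total communication cost that stays bounded as $\mu\to0$. This holds when $N\mu\ge1+\epsilon$ for a fixed $\epsilon>0$, $\mu$ is small, and there are at least $(1/\mu)^{\log_2(1/\mu)}$ submodels. The constants depend on $\epsilon$, and queries are not counted in the cost, as is usual for long submodels. Conversely, users who choose their databases at the start of a session, without knowing the history, must contact $(1-o(1))\log_2(1/\mu)$ of them in the worst case, however large $N$ is. For such users, a bounded cost also forces some database to take part in a constant fraction of the sessions.

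## I. Introduction

In federated submodel learning, a model consists of $M$ submodels of $L$ symbols, and each user trains one of them. Both the index of that submodel and the update carry information about the user's data. Private read update write (PRUW) hides the two from each of $N$ non-colluding databases.

Vithana and Ulukus [1] considered databases that can each store $\mu ML$ symbols. They combined divided storage with the coded scheme of Jia and Jafar [2], and obtained a total cost that remains bounded as $\mu\to0$ if $N\mu\ge1+\epsilon$. Unequal capacities are treated in [3]. In all of these schemes, the set of databases that a user reads from does not depend on the submodel. That set therefore determines the whole model, and has at least $1/\mu$ members. Thus the number of connections a user needs grows in proportion to the ratio of model size to database size. We call the number of databases contacted in a session the *fan-out*, and ask how far it can be reduced.

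Apart from [1]–[3], the closest works are the following. Jia and Jia [4] show that if *every* large enough set of databases must support reading and updating, the two thresholds add up to more than $N$. For read-only data, low storage overhead is achieved in [5], and few contacts are achieved by locally decodable codes [6], which can have high rate and subpolynomial locality [7]. Constant rate with constant download per decoded symbol is obtained in [8], assuming a secret key or a resource-bounded channel. These read-only constructions do not provide private writes to a few databases. Oblivious RAM schemes such as [9] touch few storage partitions per access, but they need a secret position map, which the user must keep or fetch before it knows whom to contact.

In this paper, we show that for a sufficiently large number of submodels the optimal fan-out is $\Theta(\log(1/\mu))$. It is achieved at bounded cost for any fixed storage overhead above one. Writing changes the problem in two ways. First, the logarithm cannot be removed by adding databases, although it can for read-only data. Second, a scheme that spreads its contacts evenly needs fan-out at least $\sqrt N$. We avoid the second obstacle with a constant number of *hub* databases, which are contacted in every session but are no larger than the others.

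The proposed mechanism stores each submodel at its own small set of databases, and the user almost never visits that set. Instead, it selects a random large group of submodels that contains the desired one. To read, it takes the sum of the group from the hub and subtracts the other members. To write, it adds the update to the whole group at the hub and removes it from the other members. The groups are designed so that logarithmically many databases reach all the other members.

Several ingredients are borrowed. The basic building block is a case of the scheme in [1], [2]. The multipliers that skip missing shares follow the null shaper of [2] and the alignment for graph-based storage in [10]. Letting one sum serve many demands is the idea of coded caching [11], where linear codes have also been used to design the placement [12]. The lower bounds build on the sampling argument of Katz and Trevisan [6] and the load bound for quorum systems [13].

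## II. Problem Formulation

The submodels $W_1,\dots,W_M\in\mathbb F_q^L$ are kept by $N$ databases that neither collude nor communicate. The content $S_n$ of database $n$ is at all times a string of $\lfloor\mu ML\rfloor$ symbols. This hard limit implies the entropy constraint of [1]. The storage overhead is $\sigma=N\mu$, which must be at least $1$. We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$.

Users arrive one at a time. They know nothing of the history, including the number of earlier sessions, as in [4]. A user's index $\theta$ and fresh private randomness determine a *contact set* $\mathcal K\subseteq[N]$, queries $Q_n$ for $n\in\mathcal K$, and the lengths of all messages of the session.

Each database $n\in\mathcal K$ returns an answer $A_n$ computed from $(S_n,Q_n)$. The user decodes $W_\theta$, forms an update $\Delta\in\mathbb F_q^L$, and sends each $n\in\mathcal K$ a message $U_n$, which may depend on everything the user has seen. The database then computes its new content from $(S_n,Q_n,U_n)$. Databases outside $\mathcal K$ receive nothing and keep their contents.

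*Privacy and security:* The view of a database consists of its initial content, the sessions in which it is contacted, and all messages it receives. The distribution of this view must be the same for all initial models and all sequences of indices and updates. This implies the index privacy, update privacy and submodel security conditions of [1].

*Correctness:* For every realization of the randomness, a user with index $\theta$ decodes the initial value of $W_\theta$ plus all earlier updates to it.

The reading cost $C_R$ and the writing cost $C_W$ are the expected total lengths of the $A_n$ and of the $U_n$, divided by $L$ and maximized over $\theta$. The total cost is $C_T=C_R+C_W$. As in [1], queries are not counted, and their length in our scheme does not depend on $L$.

The *fan-out* $k$ is the largest possible value of $|\mathcal K|$. The *load* of database $n$ is $p_n=\Pr(n\in\mathcal K)$. Privacy implies that $p_n$ does not depend on $\theta$, and our lower bounds use no other consequence of privacy.

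## III. Main Result

This section states the achievable fan-out and two lower bounds.

**Theorem 1.** *For each $\epsilon\in(0,1]$ there is a $\mu_0>0$ with the following property. If*
$$\mu\le\mu_0,\qquad N\mu\ge1+\epsilon,\qquad M\ge(1/\mu)^{\log(1/\mu)},$$
*then there is a PRUW scheme with*
$$k=O\big(\epsilon^{-4}\log(1/\mu)\big),\qquad C_T=O(\epsilon^{-3}).\tag{1}$$
*At most $17/\epsilon$ databases have load one, and the others have load $O(\epsilon^{-4}\mu\log(1/\mu))$. The scheme works for every field size above a threshold $O(\epsilon^{-2}\log(1/\mu))$, and for every $L$ divisible by a subpacket length $O(\epsilon^{-3}\log(1/\mu))$. All implied constants are absolute.*

**Theorem 2.** *Every scheme in the model of Section II satisfies*
$$\frac1\mu\le 8k^3\ln(8k)\left(\frac{2\sigma}{\sigma+1}\right)^{k}.\tag{2}$$
*In particular, $k\ge\log(1/\mu)-O(\log\log(1/\mu))$ as $\mu\to0$, uniformly in $N$, $M$ and the cost.*

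**Theorem 3.** *Every scheme in the model of Section II satisfies*
$$\max_n p_n\ge\max\left\{\frac1k,\frac1{C_R},\frac1{C_W}\right\}.\tag{3}$$
*If all $N$ loads are equal, then $k\ge\sqrt N$ and $kC_T\ge2N$.*

**Remark 1.** Under the hypotheses of Theorem 1 with $\epsilon$ fixed, the optimal fan-out is $\Theta(\log(1/\mu))$, with or without a requirement of bounded cost. The cost in (1) exceeds that of [1] by at most a factor depending on $\epsilon$. Theorem 3 shows that the fan-out $N$ of [1] is order-optimal among bounded-cost schemes with equal loads.

**Remark 2.** The bound (2) survives as $N\to\infty$ because of the writing phase. For read-only data, split the model into $\lceil1/\mu\rceil$ equal parts, and store each subset sum of the parts on its own four databases by Lemma 1 below. A user can read from a uniformly random subset and from the subset that differs from it in the desired part. This is the Hadamard code, and its fan-out is $8$.

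**Remark 3.** As in [1], privacy holds against each single database. An observer of the entire contact set learns about $\theta$, and this is unavoidable when $k<1/\mu$. If the distribution of $\mathcal K$ did not depend on $\theta$, any one set in its support would determine all submodels.

## IV. Proposed Storage Mechanism

This section proves Theorem 1. The databases are divided into *clusters* of size $r$. We first describe what a cluster can do, then place the submodels on the clusters, and finally choose the parameters.

### A. PRUW Within a Cluster

The next lemma is the scheme of [1, Sec. IV-A] with coding parameter $r-3$, in which the unit vector of the query is replaced by an arbitrary vector. We include a proof for completeness.

**Lemma 1.** *Let $r\ge4$ and $q\ge2r$, and let $r-3$ divide $\ell$. A cluster can hold cells $X_1,\dots,X_b\in\mathbb F_q^\ell$, using $b\ell/(r-3)$ symbols per database, and support the following operations for all $a\in\mathbb F_q^b$ and $D\in\mathbb F_q^\ell$.*

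- *$\mathrm{Read}(a)$ returns $\sum_ja_jX_j$ and downloads $r\ell$ symbols.*
- *$\mathrm{Write}(a,D)$ adds $a_jD$ to each $X_j$ and uploads $r\ell$ symbols.*

*The queries depend only on $a$ and on noise, and their length does not depend on $\ell$. The initial content of any one database and the messages it receives are independent uniform strings of fixed lengths.*

**Proof:** Fix distinct $\alpha_1,\dots,\alpha_r,f_1,\dots,f_{r-3}\in\mathbb F_q$, and cut the cells into subpackets of $r-3$ symbols. A subpacket of $X_j$ is represented by a polynomial $\pi_j$ of degree at most $r-2$ whose values at $f_1,\dots,f_{r-3}$ are its symbols. Database $n$ stores $\pi_j(\alpha_n)$. Initially, the polynomials are chosen independently and uniformly subject to these values, so the symbols at any one database are independent and uniform.

To read, the user sends $Q_{n,h}=a+(\alpha_n-f_h)Z_h$ for $h\in[r-3]$, where the $Z_h\in\mathbb F_q^b$ are fresh and uniform. For each subpacket and each $h$, database $n$ returns $\sum_jQ_{n,h}[j]\,\pi_j(\alpha_n)$. This is the value at $\alpha_n$ of a polynomial of degree at most $r-1$. The user interpolates it and evaluates it at $f_h$, which gives $\sum_ja_j\pi_j(f_h)$.

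To write, the user sends queries $Q'_{n,h}$ of the same form with fresh noise. For each subpacket $(D_1,\dots,D_{r-3})$ of $D$, it also sends $U_{n,h}=D_h+(\alpha_n-f_h)\zeta_h$ with fresh uniform $\zeta_h$. Let $\Lambda_h$ be the Lagrange polynomials for $f_1,\dots,f_{r-3}$, which have degree $r-4$. Database $n$ adds
$$\sum_h\Lambda_h(\alpha_n)\,U_{n,h}\,Q'_{n,h}[j]$$
to $\pi_j(\alpha_n)$. This adds to $\pi_j$ a polynomial of degree at most $r-2$ whose value at $f_h$ is $a_jD_h$.

Each operation transfers $r(r-3)$ symbols per subpacket. Since $\alpha_n\ne f_h$, every symbol that database $n$ receives is masked by its own uniform noise symbol. ∎

### B. Placement, Reading and Writing

Fix integers $r\ge5$ and $y,m\ge1$, and a prime power $s$. Put
$$c=ry,\qquad K=(r-4)y,\qquad \nu=s^m,\qquad J=\frac{\nu-1}{s-1}.$$
The field $\mathbb F_s$ is used only for labels and is unrelated to $\mathbb F_q$.

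**Lemma 2.** *Let $\mathcal C\subseteq\mathbb F_s^c$ be a linear code of dimension $d$. Suppose that no coordinate of $\mathcal C$ is identically zero, that every nonzero codeword has at most $y$ zeros, and that*
$$s^d\ge2J\nu K.\tag{4}$$
*If $\nu^d$ divides $M$, $K(r-3)$ divides $L$, and $q\ge2c$, then there is a PRUW scheme with*
$$N=r(c\nu+1),\quad \mu=\frac1{\nu K(r-3)},\quad k\le r(sc+1),\quad C_T\le2(sr^2+r).\tag{5}$$
*Apart from $r$ databases of load one, every database has load $1/J$.*

**Proof:** We describe the case $M=\nu^d$. For a multiple of $\nu^d$, place several copies on the same clusters, and use zero coefficients on the cells of the copies that do not contain the desired submodel.

*Labels and groups.* Label the submodels by the $c\times m$ matrices over $\mathbb F_s$ whose columns lie in $\mathcal C$. There are $s^{dm}=M$ such matrices. Let $\theta_i\in\mathbb F_s^m$ denote row $i$ of the label $\theta$.

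Choose one nonzero row vector from each one-dimensional subspace of $\mathbb F_s^m$. Call these $J$ vectors *directions*, and fix one of them, $u_0$. For a direction $u$, define the *group*
$$G(\theta,u)=\{\theta+xu:\ x\in\mathcal C\},$$
where $xu$ is the matrix whose row $i$ is $x_iu$. For each $u$, these groups partition the labels into sets of size $s^d$. Hence there are $JM/s^d$ groups in total.

*Storage.* There is one *ordinary* cluster $(i,v)$ for each $i\in[c]$ and $v\in\mathbb F_s^m$, and one *hub* cluster. Fix distinct $\beta_1,\dots,\beta_c,g_1,\dots,g_K\in\mathbb F_q$.

Each label $\theta$ has a polynomial $P_\theta$ of degree less than $K+2y$, with coefficients in $\mathbb F_q^{L/K}$. Put
$$Y_\theta=\big(P_\theta(g_1),\dots,P_\theta(g_K)\big)\in\mathbb F_q^L.$$
For each $i\in[c]$, cluster $(i,\theta_i)$ holds the cell $P_\theta(\beta_i)$. For each group $G$, the hub holds an offset $B_G$ and a sum $V_G$, both in $\mathbb F_q^L$. The scheme maintains the identities
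$$W_\theta=Y_\theta+\sum_{G\ni\theta}B_G,\qquad V_G=\sum_{\theta\in G}Y_\theta.\tag{6}$$
Initially $B_G=0$, and $P_\theta$ is obtained by interpolating $Y_\theta=W_\theta$.

The linear map $\theta\mapsto\theta_i$ is onto, because coordinate $i$ of $\mathcal C$ is not identically zero. An ordinary cluster therefore has $M/\nu$ cells, containing $ML/(\nu K)$ symbols in all. The hub cells contain $2JML/s^d$ symbols, which is no larger by (4). Lemma 1 now gives the value of $\mu$ in (5).

*Contact set.* A user with index $\theta$ draws a uniform direction $u$ and sets $G=G(\theta,u)$ and $G^-=G\setminus\{\theta\}$. It contacts the hub and the clusters
$$(i,\theta_i+\lambda u),\qquad i\in[c],\quad\lambda\in\mathbb F_s\setminus\{0\}.\tag{7}$$
If $u=u_0$, it also contacts the clusters $(i,\theta_i)$, $i\in[c]$. At these it performs the same numbers of reads and writes as at the clusters (7), with all arguments zero.

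For $\theta'=\theta+xu\in G^-$, let $E(\theta')=\{i:x_i=0\}$. Since $x\ne0$, we have $|E(\theta')|\le y$. The cell $P_{\theta'}(\beta_i)$ belongs to one of the clusters (7) exactly when $i\notin E(\theta')$.

Split $[K]$ into $r-4$ batches of size $y$. For each $\theta'\in G^-$ and each batch $I$, interpolation gives scalar polynomials $\phi_{\theta',I}$ and $\psi_{\theta',I}$ that vanish at $\beta_i$ for all $i\in E(\theta')$ and satisfy
$$\deg\phi_{\theta',I}<2y,\qquad \phi_{\theta',I}(g_j)=1\ \text{ for } j\in I,\tag{8}$$
$$\deg\psi_{\theta',I}<K+y,\qquad \psi_{\theta',I}(g_j)=\begin{cases}1,&j\in I,\\0,&j\in[K]\setminus I.\end{cases}\tag{9}$$

*Reading phase.* For each batch $I$, the user performs one Read at each cluster $(i,v)$ in (7). The coefficient is $\phi_{\theta',I}(\beta_i)$ on the cell of each $\theta'\in G^-$ stored there, and zero on all other cells. For fixed $i$, the results from the $s-1$ clusters add up to $R_I(\beta_i)$, where
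$$R_I=\sum_{\theta'\in G^-}\phi_{\theta',I}\,P_{\theta'}.$$
Indeed, the only terms missed are those with $i\in E(\theta')$, and they vanish at $\beta_i$.

Since $\deg R_I<K+4y=c$, the user can interpolate $R_I$ from these $c$ values. By (8), $R_I(g_j)=\sum_{\theta'\in G^-}P_{\theta'}(g_j)$ for $j\in I$. The batches together thus give $\sum_{\theta'\in G^-}Y_{\theta'}$. One Read at the hub gives $V_G+\sum_{G'\ni\theta}B_{G'}$. By (6), the second quantity minus the first is $W_\theta$.

*Writing phase.* Split $\Delta$ into blocks $\Delta_1,\dots,\Delta_K$ of length $L/K$. For each batch $I$, let $D_I$ be the polynomial of degree less than $y$ with $D_I(g_j)=\Delta_j$ for $j\in I$.

For each $I$, the user performs $\mathrm{Write}(a,-D_I(\beta_i))$ at each cluster $(i,v)$ in (7). Here $a$ equals $\psi_{\theta',I}(\beta_i)$ on the cell of each $\theta'\in G^-$ stored there, and zero elsewhere. Afterwards, all $c$ cells of each $\theta'\in G^-$ are evaluations of
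$$P_{\theta'}-\sum_I\psi_{\theta',I}D_I.$$
This includes the cells that were not reached, since every $\psi_{\theta',I}$ vanishes at their points. By (9), the new polynomial still has degree less than $K+2y$, and $Y_{\theta'}$ has decreased by $\Delta$. No other $Y$ changes.

One Write at the hub, with $D=\Delta$, then performs
$$B_G\leftarrow B_G+\Delta,\qquad V_{G'}\leftarrow V_{G'}-|G'\cap G^-|\,\Delta\quad\text{for all groups }G'.$$
The change in the sums restores the second identity in (6). In the first identity, the changes in $B_G$ and $Y_{\theta'}$ cancel for $\theta'\in G^-$, and labels outside $G$ are unaffected. For $\theta$ itself, the right side increases by $\Delta$. Hence (6) holds for the updated model, and correctness follows by induction on the sessions.

*Privacy and security.* Consider an ordinary cluster $(i,v)$. If $v\ne\theta_i$, it is contacted exactly when $u$ is the direction proportional to $v-\theta_i$. If $v=\theta_i$, it is contacted exactly when $u=u_0$. In both cases the probability is $1/J$, independently across sessions.

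A contacted ordinary cluster always performs $r-4$ reads and $r-4$ writes, and the hub performs one of each in every session. By Lemma 1, each database starts from a uniform content and receives independent uniform strings of fixed lengths when contacted. Its view therefore has the same distribution for all inputs.

*Fan-out and cost.* A session involves the hub and at most $sc$ ordinary clusters. In each phase, an ordinary cluster transfers $(r-4)rL/K=rL/y$ symbols, and the hub transfers $rL$. Thus $C_R$ and $C_W$ are at most $scr/y+r=sr^2+r$. All coefficient vectors depend only on $(\theta,u)$, so all queries can be sent at the start of the session. ∎

### C. Choice of Parameters

Condition (4) asks for groups whose size is polynomial in $\nu$. A Gilbert–Varshamov argument provides them with codes of logarithmic length.

**Lemma 3.** *If $s\ge6r$ and $y\ge d\log s$, there is a linear code of length $c=ry$ and dimension $d$ over $\mathbb F_s$ with no identically zero coordinate, in which every nonzero codeword has at most $y$ zeros.*

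**Proof:** Choose the columns of a $d\times c$ generator matrix independently and uniformly among the nonzero vectors. For a fixed nonzero message, the coordinates of its codeword vanish independently, each with probability less than $1/s$. The probability of $y$ or more zeros is at most
$$\binom{ry}{y}s^{-y}\le(er/s)^y<2^{-y}\le s^{-d}.$$
By the union bound, some matrix gives fewer than $y$ zeros for every nonzero message. Since $y<c$, that matrix has rank $d$. ∎

**Proof of Theorem 1:** Let $r=8+\lceil8/\epsilon\rceil$, so that $16\le r\le17/\epsilon$. Let $s$ be the power of two in $[6r,12r)$, and put
$$X=\frac{r+1}{r(r-3)(r-4)\mu}.$$
Let $\nu=s^m$ be the largest power of $s$ with $3\nu\log\nu\le X$. Set $y=\lceil X/\nu\rceil$ and $d=3m$. As $\mu\to0$ with $\epsilon$ fixed, we have $\nu\to\infty$ and $\nu\le1/\mu$. The choice of $\nu$ gives
$$d\log s=3\log\nu\le y\le3s\log(s\nu)+1.\tag{10}$$
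Lemma 3 therefore supplies the code. For small $\mu$, (10) gives $K\le\nu$. Since also $2J\le\nu$, we get $2J\nu K\le\nu^3=s^d$, which is (4).

Next, $s\ge128$ implies $\log(\nu^d)=3(\log\nu)^2/\log s\le\frac37(\log(1/\mu))^2$. Hence $M\ge r\nu^d$ for small $\mu$. Adding dummy submodels to reach a multiple of $\nu^d$ enlarges $M$ by a factor of at most $1+1/r$. By Lemma 2 and $y\nu\ge X$, each database stores at most
$$\frac{(1+1/r)ML}{\nu y(r-4)(r-3)}\le\mu ML$$
symbols.

Since $y\nu\le X+\nu=(1+o(1))X$, the number of databases used is
$$r(ry\nu+1)=(1+o(1))\,\frac{r(r+1)}{(r-3)(r-4)}\cdot\frac1\mu.$$
The middle factor is less than $1+8/(r-7)$, which is less than $1+\epsilon$. So at most $N$ databases are needed for small $\mu$, and any others stay idle.

Finally, $r$ and $s$ are $O(1/\epsilon)$, and $y=O(\epsilon^{-1}\log(1/\mu))$ by (10). Substituting in Lemma 2 gives (1), the field size and the subpacket length. The load of an ordinary database is $1/J\le s/\nu\le sy/X\le syr^2\mu$, which has the stated order. ∎

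## V. Lower Bounds on the Fan-out

This section proves Theorems 2 and 3. The argument of [6] samples one random set of positions from which most of the data can be read. We sample two sets, one for writing and one for reading, and show that the data must fit in their overlap.

**Proof of Theorem 2:** Put $\eta=1/(4k)$, $\tau=4k^2\mu$ and $\mathcal H=\{n:p_n>\tau\}$. Since $\sum_np_n\le k$, we have $|\mathcal H|\mu\le k\mu/\tau=\eta$.

For each $\theta$, select $j=\lceil1/(k\tau)\rceil$ realizations of the user's randomness whose contact sets are pairwise disjoint outside $\mathcal H$. This can be done greedily, with repetitions allowed. After $i<j$ selections, at most $ik$ databases outside $\mathcal H$ have been used. A random contact set meets one of them with probability at most $ik\tau<1$.

Define $\delta\in[\frac12,1]$ by $(2\delta-1)\sigma=1-2\eta$. Give each $n\notin\mathcal H$ an independent uniform mark in $[0,1]$. Let $\mathcal T_R$ consist of the databases with marks at most $\delta$, and $\mathcal T_W$ of those with marks at least $1-\delta$.

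Call $\theta$ *good* if one of its selected sets lies in $\mathcal H\cup\mathcal T_W$ and one lies in $\mathcal H\cup\mathcal T_R$. A selected set lies in $\mathcal H\cup\mathcal T_W$ with probability at least $\delta^k$, and these $j$ events are independent by disjointness. The same is true for $\mathcal T_R$. Therefore,
$$\Pr(\theta\text{ is good})\ge1-2\exp\left(-\frac{\delta^k}{4k^3\mu}\right).\tag{11}$$

Now fix the marks, and let $\mathcal G$ be the set of good indices. Start from a fixed realization of the storage of the all-zero model. For each $\theta\in\mathcal G$ in turn, run a session with an arbitrary update $\Delta_\theta$, using a fixed realization whose contact set lies in $\mathcal H\cup\mathcal T_W$. Every database outside $\mathcal H\cup\mathcal T_W$ keeps its initial content.

In the resulting state, each $\Delta_\theta$ can be read by a next user whose contact set lies in $\mathcal H\cup\mathcal T_R$. Among those databases, only the ones in $\mathcal H\cup(\mathcal T_R\cap\mathcal T_W)$ can depend on the updates. Their contents thus determine all the updates, which take $q^{|\mathcal G|L}$ values. It follows that
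$$\frac{|\mathcal G|}{M}\le\mu\big(|\mathcal H|+|\mathcal T_R\cap\mathcal T_W|\big).$$

The expectation of the right side over the marks is at most $\eta+(2\delta-1)\sigma=1-\eta$. Comparing with (11) gives
$$\frac{\delta^k}{4k^3\mu}\le\ln\frac2\eta=\ln(8k).$$
Since $\sigma\ge1$, we have $\delta\ge(1-\eta)\frac{\sigma+1}{2\sigma}$. Together with $(1-\eta)^k\ge\frac12$, this gives (2). The last statement of the theorem follows from $2\sigma/(\sigma+1)<2$. ∎

**Remark 4.** For bounded $\sigma$, the logarithmic bound also holds if users know the session number, or choose where to write after seeing the answers. Apply the argument to the reading phase of the first session alone, with an arbitrary initial model, a single set $\mathcal T_R$, and $\delta\sigma=1-2\eta$. Then $|\mathcal G|/M\le\mu(|\mathcal H|+|\mathcal T_R|)$, and the same calculation gives $1/\mu\le8k^3\ln(8k)\,\sigma^k$. This one-sided version is essentially the bound of [6].

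**Proof of Theorem 3:** Consider two consecutive sessions with the same index, and mark the quantities of the second with primes. Fix the initial storage and the randomness of both users, and let the first update $\Delta$ range over $\mathbb F_q^L$.

The second user decodes $W_\theta+\Delta$. Only the answers from $\mathcal K\cap\mathcal K'$ can depend on $\Delta$, and they are functions of the messages $U_n$ sent to these databases. Let $|\cdot|$ denote message length, taken as zero for a database that is not contacted. Counting the values of $\Delta$ gives
$$|\mathcal K\cap\mathcal K'|\ge1,\qquad\sum_{n\in\mathcal K}|A'_n|\ge L,\qquad\sum_{n\in\mathcal K'}|U_n|\ge L.$$
The two users have independent randomness, so taking expectations gives
$$\sum_np_n^2\ge1,\qquad\sum_np_n\,\mathbb E|A'_n|\ge L,\qquad\sum_np_n\,\mathbb E|U_n|\ge L.$$
Bounding one factor $p_n$ in each sum by $\max_np_n$ proves (3). If the loads are equal, then $p_n\le k/N$, which gives the remaining claims. ∎

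## VI. A Specific Example

This section works out Lemma 2 for parameters at which the fan-out is just below $1/\mu$. Take $r=5$, $y=3$, $s=16$ and $m=2$, so that $c=15$, $K=3$, $\nu=256$ and $J=17$. Let $\mathcal C$ be a $[15,4]$ Reed–Solomon code over $\mathbb F_{16}$, whose nonzero codewords have at most $3$ zeros. Condition (4) reads $65536\ge26112$. With $M=2^{32}$, $q=32$ and $L$ a multiple of $6$, the scheme runs as follows.

1. There are $3840$ ordinary clusters and one hub, so $N=19205$. Each submodel has a polynomial of degree at most $8$, whose $15$ evaluations go to $15$ clusters. An ordinary database stores $ML/1536$ symbols, and a hub database stores $17ML/65536$, which is less. Thus $\mu=1/1536$.

2. The user draws one of $17$ directions, which selects a group of $65536$ submodels. It contacts the hub and $225$ ordinary clusters, or $240$ with probability $1/17$. These clusters hold at least $12$ of the $15$ cells of every other member of the group.

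3. Each contacted ordinary cluster transfers $5L/3$ symbols per phase, and the hub transfers $5L$. Hence $k=1205$ and $C_T\le810$.

For the same $\mu$, the scheme of [1] needs at least $1539$ databases per session, and its total cost with that many is $3078$. If it may contact all $19205$ databases, its cost is only about $4.35$.

The gap in fan-out widens quickly. Taking $r=5$, $y=5$, $s=25$, $m=3$ and a $[25,6]$ Reed–Solomon code gives $k=3130$ for $1/\mu=156250$, but requires $M=25^{18}$. The gain of Theorem 1 is therefore asymptotic. We do not know whether logarithmic fan-out is possible when $M$ is polynomial in $1/\mu$, nor the best constant in front of $\log(1/\mu)$.
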